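\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Worst-case performance of group sequential tests\\ with given noncentralities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Test statistics are usually compared through their noncentrality
parameters, one analysis at a time. Such comparisons need not carry over
to a group sequential trial, whose power also depends on the correlation
between analyses. Working with the limiting normal distribution, we
identify the exact worst case for statistics with independent increments.
Suppose that the noncentrality at each analysis is at least that assumed
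in a standard design, which may have any number of analyses, any efficacy
boundary and any binding futility boundary. We show that the test that
spends the same errors reaches the correct decision by every analysis with
at least the planned probability, under both the null hypothesis and the
alternative. The statistic need not be efficient, and its variance need
not follow the planned information. It follows that the smallest of the
fixed-sample efficiencies is the sharp efficiency guarantee over all such
designs. This applies to weighted logrank tests and to the linear
combinations of Tsiatis and Davidian when the targeted alternative is
wrong. For arbitrary covariance structures and efficacy stopping only, we
obtain the exact worst case for two stages, with any number of statistics
in each, from a new Gaussian isoperimetric inequality. For any number of
stages, we give an explicit, conservative bound on power.
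\end{abstract}

\section{Introduction}\label{s:intro}

A group sequential trial is ordinarily planned as if its test statistic
were a Brownian motion with constant drift. This canonical model
\cite{JT} makes two assumptions: the increments of the statistic are
independent, and its mean under the alternative is proportional to its
variance. Both hold for efficient statistics \cite{Scharfstein,Jennison}.
The first is enough to compute error spending boundaries
\cite{LanDeMets}, but the usual statements about power, sample size and
early stopping need the second as well.

Tsiatis and Davidian \cite{TD}, generalizing a construction of Van Lancker
et al.\ \cite{Lancker}, showed that the first assumption can always be
arranged. Any jointly normal sequence of statistics with a nonsingular
covariance matrix has sequential linear combinations with independent
increments, and these can be chosen to maximize the noncentrality at every
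analysis against one targeted alternative. The second assumption then
holds at that alternative. However, the shape of a treatment effect is
rarely known in advance, particularly when the outcome is a time to an
event. Away from the target, the mean is no longer proportional to the
variance, as has long been known for rank statistics \cite{GuLai}. The type
I error is preserved, but the theory gives no guarantee of power.

What the analyst usually does know is a lower bound on the noncentrality
at each analysis, since such bounds are the subject of the classical
theory of relative efficiency. It is not evident that they say much about
a sequential test. Consider two analyses, each spending half of a
one-sided level of 0.025. A statistic with noncentrality 3.0 at both
analyses and correlation near zero has power about 0.95. A statistic with
noncentrality 3.2 at both and correlation near one has power about 0.89.
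Both can have independent increments, and the one that is better at every
analysis gives the worse test.

Earlier work does not resolve this difficulty. The optimality of
likelihood ratio boundaries for a given spending function
\cite{TsiatisMehta,Tarima} bounds the power of an inefficient statistic
from above. Slud and Wei \cite{SludWei} and, recently, Mao and Kim
\cite{MaoKim} construct valid boundaries for general covariance
structures, and Burdon et al.\ \cite{Burdon} study the type I error when
canonical boundaries are used although the canonical model fails. Power
outside the canonical model is found by integration or simulation, one
scenario at a time.

In this article, we show that, among all statistics with independent
increments and given increasing noncentralities, the canonical model is
least favorable for every error spending design with efficacy and binding
futility boundaries. A standard design calculation is therefore a
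guarantee, whatever the shape of the treatment effect, provided that the
noncentralities are at least those assumed. We prove this in
Section~\ref{s:model}. In Section~\ref{s:implement}, we deduce that
fixed-sample efficiencies bound sequential efficiencies. We then drop the
assumption of independent increments and give a sharp bound for two stages
and a conservative bound for any number of stages. Section~\ref{s:examples}
applies the results to tests for time to event outcomes.

\section{Statistical framework and main result}\label{s:model}

We work throughout with the limiting normal distribution of the
standardized statistics $Z_1,\ldots,Z_K$ at $K$ analyses. Write
$Z_j=\xi_j+\delta_j$, where the $\xi_j$ are jointly normal with mean zero
and variance one, and $\delta_j$ is the noncentrality. Denote probability
by $P_\delta$, so that $P_0$ refers to the null hypothesis $H_0$, and let
$\phi$ and $\Phi$ be the standard normal density and distribution
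function. If the unstandardized statistics have independent increments
and variances $0=v_0<v_1<\cdots<v_K$, then
\begin{equation}\label{eq:chain}
\xi_j=\rho_j\xi_{j-1}+(1-\rho_j^2)^{1/2}\epsilon_j,\qquad j=1,\ldots,K,
\end{equation}
where $\rho_j=(v_{j-1}/v_j)^{1/2}\in[0,1)$ and
$\xi_0,\epsilon_1,\epsilon_2,\ldots$ are independent standard normal
variables.

A test is specified by boundaries $-\infty\le\ell_j\le u_j\le\infty$, with
$\ell_j=u_j$ at its last analysis. At analysis $j$, it rejects $H_0$ if
$Z_j>u_j$, accepts $H_0$ if $Z_j\le\ell_j$, and otherwise continues. For
every $k$, rejection by analysis $k$ is an increasing event in
$(Z_1,Z_2,\ldots)$, and acceptance by analysis $k$ is a decreasing event.
We refer to this fact as \emph{monotonicity}.

Fix information levels $0=I_0<I_1<\cdots<I_K$, and let $d_j=I_j^{1/2}$.
For any test, define
\begin{align*}
A_k&=P_0(\text{reject by analysis }k), &
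\bar A_k&=1-P_0(\text{accept by analysis }k),\\
B_k&=P_d(\text{accept by analysis }k), &
\bar B_k&=1-P_d(\text{reject by analysis }k),
\end{align*}
with $A_0=B_0=0$ and $\bar A_0=\bar B_0=1$. Thus $A_k$ and $B_k$ are the
probabilities that the wrong decision has been made, and $\bar A_k$ and
$\bar B_k$ are the probabilities that the right decision has not been
made.

A \emph{canonical design} is a test, with $\ell_j^*<u_j^*$ for $j<K$,
applied to statistics satisfying (\ref{eq:chain}) with
$\rho_j=(I_{j-1}/I_j)^{1/2}$. We mark its characteristics with a star.
These are the quantities reported by standard software.

The actual statistics may have quite different correlations $\rho_j$. The
associated \emph{spending test} uses the actual correlations and spends
the errors of the canonical design in the usual way
\cite{LanDeMets,Pampallona}. If $R_j$ is the event that analysis $j$ is
reached, then $u_j$ and $\ell_j$ solve
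\begin{align*}
P_0(R_j,\,Z_j>u_j)&=\min\{A_j^*-A_{j-1}^*,\;P_0(R_j)\},\\
P_d(R_j,\,Z_j\le\ell_j)&=\min\{B_j^*-B_{j-1}^*,\;P_d(R_j)\}.
\end{align*}
If $\ell_j\ge u_j$ or $j=K$, then $\ell_j$ is reset to $u_j$ and the trial
ends. When the design has no futility boundary, this is the ordinary
$\alpha$-spending test.

\begin{theorem}\label{thm:main}
Suppose that (\ref{eq:chain}) holds with arbitrary $\rho_j\in[0,1)$. For
every $K$ and every canonical design, the spending test satisfies
\begin{equation}\label{eq:main}
A_k\le A_k^*,\qquad \bar A_k\le\bar A_k^*,\qquad
B_k\le B_k^*,\qquad \bar B_k\le\bar B_k^*,\qquad k=1,\ldots,K.
\end{equation}
Under both $P_0$ and $P_d$, it stops stochastically no later than the
canonical design. The last two inequalities in (\ref{eq:main}) remain true
if $B_k$ and $\bar B_k$ are evaluated under any $P_\delta$ with
$\delta_j\ge d_j$ for all $j$.
\end{theorem}

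Equality holds when the correlations are canonical and $\delta=d$, so the
bounds cannot be improved. The proof compares the spending test with a
differential equation satisfied by the canonical error probabilities.
Maximum principle arguments of this general kind were used for Gaussian
inequalities by Borell \cite{Borell03} and by Milman and Neeman
\cite{MilmanNeeman}.

We first derive the equation. Represent the canonical statistics as
$W(I_j)/d_j$, where $W$ is a Brownian motion with drift zero under $P_0$
and drift one under $P_d$. The likelihood ratio at time $t$ is
$L_t=\exp\{W(t)-t/2\}$. For $0\le k<K$, let $G_k$ be the event that the
canonical design continues beyond analysis $k$, so that
$P_0(G_k)=\bar A_k^*-A_k^*>0$. For $t\ge I_k$ and
$A_k^*\le\alpha\le\bar A_k^*$, define
\begin{equation}\label{eq:psi}
\Psi_k(t,\alpha)=B_k^*+\min\big\{E_0(L_t\,\varphi\,\one_{G_k}):
0\le\varphi\le1,\; E_0(\varphi\,\one_{G_k})=\bar A_k^*-\alpha\big\},
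\end{equation}
where $\varphi$ ranges over random variables. For $t>0$, the minimum is
attained by $\varphi=\one\{W(t)\le x\}$ for some $x\in[-\infty,\infty]$.
Hence $\Psi_k(t,\alpha)$ is the total type II error obtained by following
the canonical design through analysis $k$ and then making one final
analysis at information $t$, with total type I error $\alpha$.

\begin{lemma}\label{lem:psi}
The functions $\Psi_k$ have the following properties.
\begin{enumerate}
\item[(a)] $\Psi_k$ is continuous. It decreases strictly in $\alpha$, from
$\bar B_k^*$ at $\alpha=A_k^*$ to $B_k^*$ at $\alpha=\bar A_k^*$.
\item[(b)] If $k\ge1$, then $\Psi_{k-1}(t,\alpha)\le\Psi_k(t,\alpha)$ on the
domain of $\Psi_k$, with equality at $t=I_k$.
\item[(c)] For $t>I_k$ and $A_k^*<\alpha<\bar A_k^*$, $\Psi_k$ is smooth,
$\partial_\alpha\Psi_k<0<\partial_\alpha^2\Psi_k$, and
\begin{equation}\label{eq:pde}
-2\,\partial_t\Psi_k=(\partial_\alpha\Psi_k)^2\big/\partial_\alpha^2\Psi_k .
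\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{eq:psi}), because $L_t$ is a positive
martingale that is continuous in $L^1(P_0)$.

For (b), let $\varphi$ attain the minimum in (\ref{eq:psi}). Then
$\one\{\text{accept at analysis }k\}+\varphi\one_{G_k}$ satisfies the
constraint that defines $\Psi_{k-1}(t,\alpha)$, and by the martingale
property it gives the value $\Psi_k(t,\alpha)$. If $t=I_k$, it coincides on
$G_{k-1}$ with the indicator of a lower tail of $W(t)$, and so is optimal.

For (c), let $g(t,x)$ be the subdensity of $W(t)$ on $G_k$ under $P_0$. It
is positive and smooth, and $\partial_tg=\partial_x^2g/2$. Put
$L=e^{x-t/2}$. The graph of $\Psi_k(t,\cdot)$ is parameterized by
\[
\alpha(t,x)=A_k^*+\int_x^\infty g(t,y)\,dy,\qquad
\beta(t,x)=B_k^*+\int_{-\infty}^x e^{y-t/2}g(t,y)\,dy .
\]
Thus $\partial_\alpha\Psi_k=-L$ and $\partial_\alpha^2\Psi_k=L/g$. The heat
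equation gives $\partial_t\alpha=-\partial_xg/2$ and
$\partial_t\beta=L(\partial_xg-g)/2$. Therefore
$\partial_t\Psi_k=\partial_t\beta+L\,\partial_t\alpha=-Lg/2$, which is
(\ref{eq:pde}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m\le K$ be the last analysis of the spending test. For $k<m$, we have
$\ell_k<u_k$, $A_k=A_k^*$ and $B_k=B_k^*$.

For $0\le k<m$, define a \emph{$k$-extension at information $t\ge I_k$} to
be a test that agrees with the spending test through analysis $k$ and then
makes $r\ge1$ further analyses. The additional statistics obey
(\ref{eq:chain}) with arbitrary correlations in $[0,1]$, and all have
noncentrality $t^{1/2}$ under the alternative. Their boundaries are
arbitrary, except that $\ell_{k+r}=u_{k+r}$. Let $\alpha$ and $\beta$ be the
total type I and type II errors of the extension. We show by induction on
$k$ that
\begin{equation}\label{eq:claim}
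\bar A_k\le\bar A_k^*,\qquad \bar B_k\le\bar B_k^*,\qquad\text{and}\qquad
\beta\le\Psi_k(t,\alpha)\ \text{ for every $k$-extension.}
\end{equation}
Since $A_k\le\alpha\le\bar A_k$, the first inequality ensures that
$\Psi_k(t,\alpha)$ is defined.

\emph{Step 1: the first two inequalities.} They are trivial for $k=0$. For
$k\ge1$, ending the spending test at analysis $k$ with critical value $u_k$
gives a $(k-1)$-extension with errors $(A_k^*,\bar B_k)$. Ending it with
critical value $\ell_k$ gives one with errors $(\bar A_k,B_k^*)$. By the
induction hypothesis and Lemma~\ref{lem:psi}(a,b),
\[
\bar B_k\le\Psi_{k-1}(I_k,A_k^*)=\bar B_k^*,\qquad
\Psi_{k-1}(I_k,\bar A_k^*)=B_k^*\le\Psi_{k-1}(I_k,\bar A_k).
\]
The second relation gives $\bar A_k\le\bar A_k^*$, because $\Psi_{k-1}$
decreases strictly in $\alpha$.

\emph{Step 2: choice of an extremal extension.} Suppose that the third
inequality in (\ref{eq:claim}) fails. Then there are $T>I_k$ and
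$\varepsilon>0$ such that
\[
\Delta=\beta-\Psi_k(t,\alpha)-\varepsilon(t-I_k)
\]
is positive for some $k$-extension with $t\le T$. Take the smallest $r$ for
which this happens. The information $t\in[I_k,T]$, the $r$ correlations
and the extended real boundaries range over a compact set. The errors are
continuous on this set by bounded convergence, since each statistic has a
continuous distribution. Hence $\Delta$ attains a positive maximum.

At any maximizer, we claim that
\begin{equation}\label{eq:interior}
\beta>B_k^*,\qquad t>I_k,\qquad A_k^*<\alpha<\bar A_k^* .
\end{equation}
The first inequality holds because $\Psi_k\ge B_k^*$. If $t=I_k$ and
$k\ge1$, the test is also a $(k-1)$-extension, so that
$\beta\le\Psi_{k-1}(I_k,\alpha)=\Psi_k(I_k,\alpha)$. If $t=I_0=0$, then
$\beta=1-\alpha=\Psi_0(0,\alpha)$. If $\alpha=A_k^*$, then
$\beta\le\bar B_k\le\bar B_k^*=\Psi_k(t,\alpha)$. Each of these contradicts
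$\Delta>0$.

Finally, suppose that $\alpha=\bar A_k^*$. Then $\alpha=\bar A_k$, so that
acceptance after analysis $k$ has null probability zero. The laws of
$(Z_1,\ldots,Z_k)$ under the two hypotheses are equivalent. Conditionally
on these statistics, the alternative shifts each later $Z_j$ by
$t^{1/2}-\rho_{k+1}\cdots\rho_j\,d_k\ge0$. By monotonicity, acceptance
after analysis $k$ also has probability zero under the alternative. This
gives $\beta=B_k^*$, a contradiction, and (\ref{eq:interior}) follows.

\emph{Step 3: the last analysis is not degenerate.} Write
$\rho=\rho_{k+r}$ and $c=u_{k+r}$. We claim that $\rho<1$ and $c$ is
finite at every maximizer.

Suppose first that $r\ge2$. If $\rho=1$ or $c=\pm\infty$, the last two
analyses can be replaced by the first of them, with critical value
$\min\{u_{k+r-1},\max(\ell_{k+r-1},c)\}$. This changes neither error, and so
contradicts the minimality of $r$.

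Suppose next that $r=1$. For $k=0$, the extension is a fixed-sample test
with $\beta=\Psi_0(t,\alpha)$, so we must have $k\ge1$. The values
$c=\pm\infty$ are excluded by (\ref{eq:interior}). If $\rho=1$, then
$\xi_{k+1}=\xi_k$. Now $\alpha>A_k^*$ implies $c<u_k$, and $\beta>B_k^*$
implies $c-t^{1/2}>\ell_k-d_k$. Because $t^{1/2}>d_k$, we obtain both
\[
\ell_k<c<u_k\qquad\text{and}\qquad \ell_k-d_k<c-t^{1/2}<u_k-d_k .
\]
Thus a trial that reaches analysis $k$ ends in acceptance exactly when
$\xi_k\le c$ under $H_0$, and exactly when $\xi_k\le c-t^{1/2}$ under the
alternative. Its errors are those of a $(k-1)$-extension at information
$t$ having a single additional analysis. Hence
$\beta\le\Psi_{k-1}(t,\alpha)\le\Psi_k(t,\alpha)$, again a contradiction.

\emph{Step 4: variation of the last analysis.} Put $\theta=t^{1/2}$. Let
$\nu_0$ and $\nu_1$ be the subdistributions of $\xi_{k+r-1}$ on the event
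that the last analysis is reached, under $H_0$ and under the alternative,
respectively. Define
\[
F_i(x,\rho)=\int\Phi\left\{\frac{x-\rho z}{(1-\rho^2)^{1/2}}\right\}\nu_i(dz),
\qquad i=0,1.
\]
Up to terms that involve neither $c$ nor $\rho$, we have
$\alpha=-F_0(c,\rho)$ and $\beta=F_1(c-\theta,\rho)$. Differentiation under
the integral shows that
\begin{equation}\label{eq:ou}
\rho\,\partial_\rho F_i=-\partial_x^2F_i-x\,\partial_xF_i .
\end{equation}
Let $f_0,f_0'$ be the first two $x$-derivatives of $F_0$ at $c$, let
$f_1,f_1'$ be those of $F_1$ at $c-\theta$, and put
$\lambda=-\partial_\alpha\Psi_k(t,\alpha)>0$.

The condition $\partial_c\Delta=0$ gives $f_1=\lambda f_0$. Both sides are
positive. Otherwise $\nu_0=\nu_1=0$, and $c=\infty$ would also give a
maximizer, contrary to Step 3. Next, $\rho\,\partial_\rho\Delta=0$, because
$\rho$ is either zero or an interior point of $[0,1]$. By (\ref{eq:ou}),
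this reads $f_1'+(c-\theta)f_1=\lambda(f_0'+cf_0)$, so that
\[
f_1'-\lambda f_0'=\theta f_1 .
\]
The second-order condition is
$\partial_c^2\Delta=f_1'-\lambda f_0'-f_0^2\,\partial_\alpha^2\Psi_k\le0$.
Combining these three relations with (\ref{eq:pde}) yields
\begin{equation}\label{eq:key}
f_1\ge\theta\lambda^2\big/\partial_\alpha^2\Psi_k=-2\theta\,\partial_t\Psi_k .
\end{equation}

Now replace $\theta$ by $\theta-h$ for small $h>0$, which is allowed because
$t>I_k$. This leaves $\alpha$ unchanged. By monotonicity, $\beta$ increases
by at least as much as it would if only the last noncentrality were
lowered, that is, by at least $f_1h+o(h)$. By (\ref{eq:key}), $\Delta$
therefore increases by at least
\[
(f_1+2\theta\,\partial_t\Psi_k+2\theta\varepsilon)h+o(h)
\ \ge\ 2\theta\varepsilon h+o(h).
\]
This contradicts maximality and proves (\ref{eq:claim}).

\emph{Step 5: conclusion.} For $k<m$, (\ref{eq:main}) follows from
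(\ref{eq:claim}). By construction, $A_m\le A_m^*$. If $m<K$ or
$u_m=-\infty$, the construction also gives $B_m\le B_m^*$. Otherwise $m=K$,
$A_K=A_K^*$, and the spending test is a $(K-1)$-extension, so that
$B_K\le\Psi_{K-1}(I_K,A_K^*)=B_K^*$. For $k\ge m$, we then have
$\bar A_k=A_k=A_m\le A_k^*\le\bar A_k^*$, and similarly for $B_k$ and
$\bar B_k$. This proves (\ref{eq:main}).

The probabilities of continuing beyond analysis $k$ are $\bar A_k-A_k$ and
$\bar B_k-B_k$. They are at most their canonical values for $k<m$ and are
zero for $k\ge m$, which gives the statement on stopping. The last
statement of the theorem follows from monotonicity.
\end{proof}

\section{Implementation}\label{s:implement}

\subsection{Efficiency and choice of linear combination}

Let $X=(X_1,\ldots,X_K)^T$ be normal with nonsingular covariance matrix
$\calV$, mean zero under $H_0$, and mean $\mu$ under a local alternative.
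Write $\calV_j$ for the leading $(j\times j)$ submatrix of $\calV$, and
$\underline{x}_j$ for the first $j$ components of a vector $x$. The
statistics of Tsiatis and Davidian \cite{TD} are
$Y_j=\underline{b}_j^T\calV_j^{-1}\underline{X}_j$, where the vector $b$ is
chosen by the analyst. They have independent increments, with variances
and noncentralities
\[
v_j=\underline{b}_j^T\calV_j^{-1}\underline{b}_j,\qquad
\delta_j=\underline{b}_j^T\calV_j^{-1}\underline{\mu}_j\big/v_j^{1/2}.
\]
We assume, as they do, that each $Y_j$ involves $X_j$, so that the $v_j$
increase strictly. Theorem~\ref{thm:main} then applies to every such $b$.

To protect a trial against a family of alternatives, one finds increasing
positive lower bounds $d_j$ for $\delta_j$ over the family and plans a
canonical design with $I_j=d_j^2$. The spending test has at least the
planned power throughout the family. The least favorable member may differ
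from one analysis to the next, and the $I_j$ need not be proportional to
the $v_j$.

Theorem~\ref{thm:main} also yields a statement about sample size. Suppose
that an efficient statistic based on $n$ subjects has information levels
$I_1<\cdots<I_K$, scaled so that its noncentralities are $I_j^{1/2}$. Let
another statistic have independent increments and noncentralities
$\delta_j>0$. Its Pitman efficiency at analysis $j$ is
$e_j=\delta_j^2/I_j$. Multiplying the number of subjects by $\kappa$, with
the same entry distribution and analysis times, multiplies each $\delta_j$
by $\kappa^{1/2}$ and leaves the correlations unchanged.

\begin{corollary}\label{cor:eff}
With $\kappa n$ subjects, the spending test based on this statistic
satisfies (\ref{eq:main}), with $B_k$ and $\bar B_k$ evaluated under the
true alternative, for every canonical design based on the efficient
statistic with $n$ subjects if and only if $\kappa\ge1/\min_je_j$.
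\end{corollary}

\begin{proof}
The condition says that $\kappa^{1/2}\delta_j\ge d_j$ for all $j$, so it is
sufficient by Theorem~\ref{thm:main}. For necessity, take a design that
cannot stop before analysis $j$ and has $u_j^*$ finite. Then $u_j=u_j^*$,
and $\bar B_j\le\bar B_j^*$ reads
$\Phi(u_j^*-\kappa^{1/2}\delta_j)\le\Phi(u_j^*-d_j)$.
\end{proof}

The bounds on rejection extend to symmetric two-sided tests without
futility stopping. Compare such a test with the one-sided test that spends
half as much at each analysis. If its earlier boundaries are no higher
than the one-sided ones, then its continuation region is smaller, and so
its next boundary is no higher either. By induction, whenever the
one-sided test rejects by analysis $k$, the two-sided test does so too, in
one direction or the other.

\subsection{Considerations for tests without independent increments}

An analyst may prefer to monitor the original statistics, with boundaries
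computed from their joint distribution \cite{SludWei}, because each one
refers to an interpretable treatment effect. We now allow an arbitrary
correlation matrix, possibly singular, and consider stopping for efficacy
only. We may write
\[
Z_j=x_j^T\zeta+\delta_j,
\]
where the $x_j$ are unit vectors and $\zeta$ has the standard normal
distribution $\gamma$ on $\mathbb{R}^N$. The alternative moves the $j$th
face of the acceptance region inward by $\delta_j$. Bounding power from
below is thus an isoperimetric problem in which different faces move by
different amounts.

The next theorem solves this problem for two amounts. Let
$\Phi_2(\cdot,\cdot\,;\rho)$ denote the standard bivariate normal
distribution function with correlation $\rho$.

\begin{theorem}\label{thm:iso}
Let $C\subset\mathbb{R}^N$ be closed and convex, and let $D\subset C$ be a
Borel set, with $0<\gamma(D)<\gamma(C)<1$. Let $0<d_1<d_2$, put
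$\rho=d_1/d_2$, and define $c_1$ and $c_2$ by
\begin{equation}\label{eq:match}
\gamma(C)=\Phi(c_1),\qquad \gamma(C\setminus D)=\Phi_2(c_1,c_2;\rho).
\end{equation}
Then
\begin{equation}\label{eq:iso}
\gamma\{x:\dist(x,C^c)>d_1,\ \dist(x,D)>d_2\}\le\Phi_2(c_1-d_1,c_2-d_2;\rho).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:a}. As $d_1\to d_2$, (\ref{eq:iso})
becomes the Gaussian isoperimetric inequality \cite{Borell75,ST} for the
set $C\setminus D$. As $d_1\to0$, it becomes the inequality of Bakry and
Ledoux \cite{BakryLedoux} for $\gamma$ conditioned on $C$.

To apply the theorem, divide the statistics into an earlier and a later
stage, with noncentralities at least $d_1$ in the first and at least $d_2$
in the second. A stage may consist of many analyses, or of several
statistics examined together, as in a maximum test. Let $C$ be the set on
which no first-stage boundary is crossed under $H_0$, and let $D$ be the
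part of $C$ on which a second-stage boundary is crossed. Up to a null set,
the acceptance region under the alternative lies in the set in
(\ref{eq:iso}). The right side of (\ref{eq:iso}) is the type II error of the
canonical two-analysis design with information levels $d_1^2,d_2^2$ and the
same stagewise spending. That design is therefore least favorable over all
covariance structures and all numbers of statistics. In particular, it
attains equality in (\ref{eq:iso}).

For more stages, we have the following bound, which is explicit but is not
sharp in general. It is proved in Appendix~\ref{app:b}.

\begin{theorem}\label{thm:general}
Let $Z_1,\ldots,Z_K$ have any correlation matrix, and let a test without
futility stopping have cumulative type I errors $A_1\le\cdots\le A_K<1$.
Suppose that $\delta_j\ge d_j$ for all $j$, where
$0=d_0\le d_1\le\cdots\le d_K$. Put $q_{K+1}=1$ and
\begin{equation}\label{eq:recursion}
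q_j=\Phi\left[\Phi^{-1}\left\{\frac{1-A_j}{1-A_{j-1}}\,q_{j+1}\right\}
-(d_j-d_{j-1})\right],\qquad j=K,\ldots,1 .
\end{equation}
Then the power of the test is at least $1-q_1$.
\end{theorem}

\section{Examples}\label{s:examples}

\subsection{Preliminaries}

Consider a two-arm trial with a time to event outcome, staggered entry,
independent censoring, and analyses at calendar times $t_1<\cdots<t_K$. Let
$\pi$ be the allocation probability and $\lambda(u)$ the common hazard under
$H_0$. Let $w(u,t)$ be the probability that one of the $n$ planned subjects
is at risk at follow-up time $u$ in the data available at time $t$. Define
\[
\langle g,h\rangle_j=\pi(1-\pi)\int_0^{t_j}g(u)h(u)w(u,t_j)\lambda(u)\,du,
\qquad \|h\|_j^2=\langle h,h\rangle_j .
\]
Under the local alternative with log hazard ratio $-n^{-1/2}h(u)$, the
efficient information levels are $I_j=\|h\|_j^2$, which we assume increase
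strictly. All statistics are signed so that large values favor treatment.

\subsection{Interim monitoring based on weighted logrank tests}

A weighted logrank statistic whose limiting weight $g(u)$ does not depend
on calendar time has independent increments \cite{Tsiatis82}. Its
noncentralities are $\delta_j=\langle g,h\rangle_j/\|g\|_j$. Suppose that
$g>0$, and that all we know about the effect is that $mg\le h\le Mg$ for
constants $0<m\le M$. Integrating $(Mg-h)(h-mg)\ge0$ gives the classical
bound
\[
(m+M)\langle g,h\rangle_j\ge\|h\|_j^2+mM\|g\|_j^2\ge2(mM)^{1/2}\|g\|_j\|h\|_j ,
\]
so that $e_j\ge4mM/(m+M)^2$ at every analysis.

Corollary~\ref{cor:eff} turns this into a sequential statement. For
example, suppose that the log hazard ratio keeps its sign and varies by at
most a factor of two over follow-up. Then the ordinary logrank test with
$9n/8$ subjects matches, in the sense of (\ref{eq:main}), every canonical
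design that uses $n$ subjects and the optimal weight $h$. For a factor of
three, $4n/3$ subjects suffice. These figures do not depend on accrual, the
baseline hazard, the number and timing of the analyses, or the spending
functions.

\subsection{Monitoring using Gehan's test or restricted mean survival time}

Gehan's Wilcoxon statistic, and the difference in restricted mean survival
time with a growing restriction time, do not in general have independent
increments. Suppose that either is modified as in \cite{TD}, with $b$ equal
to its mean vector under a targeted effect $h_0$. The noncentrality of
$Y_j$ at $h_0$ is $v_j^{1/2}$. By Le Cam's third lemma, its noncentrality
at any $h$ is the null covariance of $Y_j/v_j^{1/2}$ with the score for
$h$. That score is linear in $h$ and has variance $\|h\|_j^2$, so the
Cauchy--Schwarz inequality gives
\[
\delta_j\ge v_j^{1/2}-\|h-h_0\|_j .
\]
Choose tolerances $\eta_j\ge0$ such that $d_j=v_j^{1/2}-\eta_j$ is positive
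and strictly increasing. By Theorem~\ref{thm:main}, one canonical
calculation with $I_j=d_j^2$ then guarantees the power of the modified test
for every $h$ with $\|h-h_0\|_j\le\eta_j$, $j=1,\ldots,K$.

If the unmodified statistic is used, Theorem~\ref{thm:general} applies.
Take the one-sided version of the spending schedule in \cite{TD}, namely
$(A_1,\ldots,A_5)=0.025\times(0.05,0.1,0.4,0.7,1)$, and suppose that
$\delta_j\ge3.55\,(j/5)^{1/2}$. Then (\ref{eq:recursion}) gives
\[
(1-q_5,\ldots,1-q_1)\approx(0.02,\ 0.07,\ 0.17,\ 0.39,\ 0.91).
\]
A fixed-sample test needs noncentrality 3.24 for 90\% power. With this
schedule, $(3.55/3.24)^2\approx1.2$ times the fixed-sample information thus
secures 90\% power, whatever the correlations between analyses.

\section{Discussion}\label{s:discuss}

The independent increments property is usually valued because it makes
boundaries easy to compute. Theorem~\ref{thm:main} shows that it also
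provides a guarantee of performance. Within this class of statistics, the
canonical model is the worst case for given increasing noncentralities, so
that fixed-sample efficiency calculations can be used to choose a
statistic and to size a sequential trial. Combined with the transformation
of Tsiatis and Davidian, this gives such a guarantee starting from any
nonsingular jointly normal sequence of statistics, whether or not the
targeted alternative is correct.

The results concern the limiting normal distribution at prespecified
analyses. Boundaries must be computed from the actual correlations, and
futility boundaries in Theorem~\ref{thm:main} are binding. We have not
shown that the canonical model is least favorable for untransformed
statistics with an arbitrary covariance matrix and an arbitrary number of
stages. The obstacle is Step 3 of the proof. Under (\ref{eq:chain}), a
statistic that is determined by the past repeats the previous one up to a
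shift, and an analysis can be removed. In general, it may be a combination
of many earlier statistics. We conjecture that the conclusion holds
nonetheless for efficacy stopping; Theorem~\ref{thm:general} is the bound
that we can prove in that generality.

\appendix

\section{Proof of Theorem~\ref{thm:iso}}\label{app:a}

We evaluate the canonical error probability along the heat flow, in the
manner of \cite{BakryLedoux,MosselNeeman}. The new ingredient is the second
inequality of Lemma~\ref{lem:bary}. Its proof uses Ehrhard's inequality
\cite{Ehrhard}: for convex sets $S_0,S_1$ of positive Gaussian measure and
$0<s<1$,
\[
\Phi^{-1}[\gamma\{(1-s)S_0+sS_1\}]\ge
(1-s)\Phi^{-1}\{\gamma(S_0)\}+s\,\Phi^{-1}\{\gamma(S_1)\}.
\]

Fix $\rho=d_1/d_2$, and let $(V_1,V_2)$ be standard bivariate normal with
correlation $\rho$. The equations $p_1=\Phi(c_1)$ and
$p_2=\Phi_2(c_1,c_2;\rho)$ define a diffeomorphism from $\mathbb{R}^2$ onto
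$\{0<p_2<p_1<1\}$. With
\[
\eta=P(V_2\le c_2\mid V_1=c_1),\qquad f=\partial_2\Phi_2(c_1,c_2;\rho),
\]
its differential is
\begin{equation}\label{eq:diff}
dp_1=\phi(c_1)\,dc_1,\qquad dp_2-\eta\,dp_1=f\,dc_2 .
\end{equation}

\begin{lemma}\label{lem:bary}
Let $C$, $D$, $c_1$ and $c_2$ be as in Theorem~\ref{thm:iso}. Then
\[
\big|E\{\zeta\,\one_C(\zeta)\}\big|\le\phi(c_1),\qquad
\big|E[\zeta\,\{\one_{C\setminus D}(\zeta)-\eta\one_C(\zeta)\}]\big|\le f .
\]
\end{lemma}

\begin{proof}
Adding a coordinate if necessary, we may assume that $N\ge2$. Intersecting
with large balls and passing to the limit, we may also assume that $C$ is
bounded. Let $U=e^T\zeta$ for an arbitrary unit vector $e$. Among events $S$
of given probability, $E(-U\one_S)$ is largest for a lower tail of $U$. This
gives the first inequality.

For the second, we must show that
$T=E\{-U(\one_{C\setminus D}-\eta\one_C)\}\le f$. Let $g(u)$ be the
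$(N-1)$-dimensional Gaussian measure of the section of $C$ at $U=u$. Then
$g<1$ and $g$ has bounded support. By Ehrhard's inequality,
$\Phi^{-1}\circ g$ is concave on the interval $\{g>0\}$. Choose $c$ with
$\int_{-\infty}^cg\phi=p_2$. Replacing $C\setminus D$ by $C\cap\{U\le c\}$
can only increase $T$, so that
\begin{equation}\label{eq:vshape}
T\le\int k\,g\,\phi-c\,(p_2-\eta p_1),\qquad
k(u)=(1-\eta)(c-u)^++\eta\,(u-c)^+ .
\end{equation}

We next replace $C$ by a half-space. Because $g<1$ and $0<p_2<p_1$,
\[
\max\{0,\,p_1+\Phi(c)-1\}<p_2<\min\{p_1,\Phi(c)\}.
\]
Hence $\Phi_2(c_1,c;r)=p_2$ for some $r\in(-1,1)$. Put
$g_r(u)=\Phi\{(c_1-ru)/(1-r^2)^{1/2}\}$. Then $(g-g_r)\phi$ integrates to
zero on each side of $c$. By concavity, $\{g>g_r\}$ is an interval. Since
$g<g_r$ far out on both sides, its endpoints satisfy $u_-<c<u_+$. The
function $k$ decreases to the left of $c$ and increases to the right.
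Therefore $\{k-k(u_-)\}(g-g_r)\le0$ on $(-\infty,c)$, and
$\{k-k(u_+)\}(g-g_r)\le0$ on $(c,\infty)$. It follows that
$\int kg\phi\le\int kg_r\phi$.

For any $r\in(-1,1)$, let $c_r$ solve $\Phi_2(c_1,c_r;r)=p_2$, and let
$(V,U)$ be standard bivariate normal with correlation $r$. Define
\begin{align*}
T(r)&=E\big[-U\{\one(V\le c_1,\,U\le c_r)-\eta\,\one(V\le c_1)\}\big]\\
&=\int_{-\infty}^{c_r}\Phi_2(c_1,y;r)\,dy-c_rp_2-\eta\,r\,\phi(c_1).
\end{align*}
We have shown that $T\le T(r)$ for some $r$. The last expression has zero
partial derivative in $c_r$, and $\partial_r\Phi_2$ is the bivariate normal
density \cite{Plackett}. Hence
\[
T'(r)=\phi(c_1)\{\Phi(w_r)-\eta\},\qquad
w_r=\frac{c_r-rc_1}{(1-r^2)^{1/2}} .
\]
The equation that defines $c_r$ can be written as
\[
p_2=\int_{-\infty}^{c_1}
\Phi\left\{w_r+\frac{r}{(1-r^2)^{1/2}}\,(c_1-v)\right\}\phi(v)\,dv ,
\]
which shows that $w_r$ decreases in $r$. As $c_\rho=c_2$ and
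$\Phi(w_\rho)=\eta$, the function $T(r)$ is largest at $r=\rho$. Finally,
Gaussian integration by parts gives
$T(\rho)=f+\rho\eta\phi(c_1)-\eta\rho\phi(c_1)=f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
\emph{The canonical error function.} For $t>0$, put $\theta_i=d_i/t^{1/2}$,
and define
\[
H(t,p_1,p_2)=\Phi_2(c_1-\theta_1,c_2-\theta_2;\rho),\qquad
a_i=\partial_i\Phi_2(c_1-\theta_1,c_2-\theta_2;\rho)>0 .
\]
Clearly $\partial_tH=(\theta_1a_1+\theta_2a_2)/(2t)$. Because
$\theta_1=\rho\theta_2$, we also have
$H=E\{L(V_2)\one(V_1\le c_1,V_2\le c_2)\}$, where
$L(v)=\exp(\theta_2v-\theta_2^2/2)$. Thus
\[
a_1=\phi(c_1)E\{L(V_2)\one(V_2\le c_2)\mid V_1=c_1\},\qquad a_2=L(c_2)f .
\]
By (\ref{eq:diff}), the derivatives $H_i=\partial H/\partial p_i$ are
\[
H_1=-E[\{L(c_2)-L(V_2)\}^+\mid V_1=c_1],\qquad H_2=L(c_2).
\]
At fixed $t$, their differentials are $dH_2=\theta_2L(c_2)\,dc_2$ and
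$dH_1=\theta_1a_1\,dc_1/\phi(c_1)-\eta\,dH_2$. Using (\ref{eq:diff}) again,
the Hessian of $H$ in $(p_1,p_2)$ is the quadratic form
\begin{equation}\label{eq:hess}
dH_1\,dp_1+dH_2\,dp_2=\theta_1a_1\,dc_1^2+\theta_2a_2\,dc_2^2 .
\end{equation}

\emph{A supermartingale.} Let
\[
p_1(t,x)=P(x+t^{1/2}\zeta\in C),\qquad
p_2(t,x)=P(x+t^{1/2}\zeta\in C\setminus D).
\]
These functions are smooth, satisfy $\partial_tp_i=\nabla^2p_i/2$, where
$\nabla^2$ is the Laplacian, and obey $0<p_2<p_1<1$. Let $c_i(t,x)$ be the
corresponding values of $c_i$. For any Borel set $S$,
\[
t^{1/2}\,\nabla P(x+t^{1/2}\zeta\in S)=E\{\zeta\,\one_S(x+t^{1/2}\zeta)\}.
\]
Hence (\ref{eq:diff}) and Lemma~\ref{lem:bary}, applied to $(C-x)/t^{1/2}$
and $(D-x)/t^{1/2}$, give $|\nabla c_i|^2\le1/t$ for $i=1,2$. By
(\ref{eq:hess}), the function $M(t,x)=H\{t,p_1(t,x),p_2(t,x)\}$ satisfies
\[
\partial_tM-\tfrac12\nabla^2M
=\tfrac12\sum_{i=1}^2\theta_ia_i\left(\frac1t-|\nabla c_i|^2\right)\ge0 .
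\]
Let $W$ be a standard Brownian motion in $\mathbb{R}^N$. By It\^o's formula,
$M(1-s,W_s)$, $0\le s<1$, is a local supermartingale with values in
$[0,1]$, and so a supermartingale. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
M(1,0)\ge E\Big\{\liminf_{s\to1}M(1-s,W_s)\Big\}.
\end{equation}
The left side of (\ref{eq:fatou}) is the right side of (\ref{eq:iso}).

\emph{The limit.} It remains to show that $M(t,x_t)\to1$ if $t\to0$ and
$x_t$ converges to a point of the set in (\ref{eq:iso}). There are constants
$\kappa'>\kappa>1$ such that, for small $t$, $\dist(x_t,C^c)>\kappa'd_1$ and
$\dist(x_t,D)>\kappa'd_2$. At $(t,x_t)$, we then have
\[
1-p_1\le P(|\zeta|>\kappa'\theta_1),\qquad
p_1-p_2\le P(|\zeta|>\kappa'\theta_2).
\]
Recall that $\log P(|\zeta|>y)\sim-y^2/2$ as $y\to\infty$. The first bound
therefore gives $c_1\ge\kappa\theta_1$ for small $t$. Put $y=\kappa\theta_2$,
so that $c_1\ge\rho y$. If $c_2\le y$, then
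\[
p_1-p_2\ge P(V_1\le\rho y,\ y<V_2<y+1)
\ge\Phi\{-\rho/(1-\rho^2)^{1/2}\}\,\phi(y+1),
\]
which contradicts the second bound for small $t$. Thus
$c_i-\theta_i\ge(\kappa-1)\theta_i\to\infty$ for $i=1,2$, and
$M(t,x_t)\to1$. Since $W_1$ has distribution $\gamma$, (\ref{eq:fatou})
implies (\ref{eq:iso}).
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:b}

We use the following known inequality \cite{BakryLedoux,Caffarelli}. If $C$
is convex with $\gamma(C)>0$, $S$ is closed, and $S^r$ is the set of points
within distance $r$ of $S$, then
\begin{equation}\label{eq:bl}
\Phi^{-1}\{\gamma(S^r\mid C)\}\ge\Phi^{-1}\{\gamma(S\mid C)\}+r .
\end{equation}

Put $C_0=S_{K+1}=\mathbb{R}^N$, and for $j=1,\ldots,K$ define
\[
C_j=\{z:x_i^Tz\le u_i\text{ for }i\le j\},\qquad
S_j=\{z:x_i^Tz\le u_i-(d_i-d_{j-1})\text{ for }i\ge j\}.
\]
We show by backward induction that $\gamma(S_j\mid C_{j-1})\le q_j$. This is
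trivial for $j=K+1$. Suppose that it holds for $j+1$, and let
$r=d_j-d_{j-1}$. Because the $x_i$ are unit vectors,
$S_j^r\subset\{z:x_j^Tz\le u_j\}\cap S_{j+1}$. Hence
\[
\gamma(S_j^r\mid C_{j-1})\le\gamma(C_j\mid C_{j-1})\,\gamma(S_{j+1}\mid C_j)
\le\frac{1-A_j}{1-A_{j-1}}\,q_{j+1}.
\]
Now (\ref{eq:bl}) and (\ref{eq:recursion}) give
$\gamma(S_j\mid C_{j-1})\le q_j$. The type II error is at most
$\gamma(S_1)\le q_1$, which proves the theorem. \qed

\end{document}
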